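\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\Diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Analysis of Schwarz Methods for Maxwell's Equations on Two Half Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dolean, Gander and Gerardo-Giorda determined the convergence factors of Schwarz methods for the time harmonic Maxwell equations with constant coefficients on two half spaces, with and without overlap. They treated the classical method for any conductivity $\sigma\ge0$, and three families of optimized methods for $\sigma=0$. We derive all these factors, and the transparent boundary conditions behind them, from one identity with a two-line proof: the tangential Cauchy--Riemann operator maps the characteristic variables to Robin data of the two normal field components. The identity, which goes back to the theory of impedance boundary conditions, replaces both the eigenvector calculations of the original proof and the calculation of polarized fields and their traces in later ones. We also give the full argument for $L^2$ convergence of the classical method when $\sigma>0$, from any initial guess for which the first iterate exists in $L^2$, and we treat the time discretized equations.
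\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SCHWARZ METHODS FOR MAXWELL'S EQUATIONS}{A SHORT CONVERGENCE ANALYSIS}

\section{Introduction}\label{intro}

The speed of a Schwarz method depends on the data that its subdomains exchange. Robin data were used by Lions \cite{Lions} to dispense with overlap, and by Despr\'es \cite{Despres} to treat the Helmholtz equation; the corresponding method for Maxwell's equations is due to Despr\'es, Joly and Roberts \cite{DJR}. In optimized Schwarz methods one computes the convergence factor of each Fourier mode on a model decomposition, and then tunes the transmission conditions to make it small, see \cite{GMN,Gander} for scalar equations and \cite{AG} for the curl-curl equation. For the first order Maxwell system, this was done by Dolean, Gander and Gerardo-Giorda \cite{DGG}. Their main results are the convergence theorems for the classical and the optimized algorithm, which are linked by a theorem on transparent boundary conditions. The proofs start from the eigenvectors of a $4\times4$ system of differential equations, and continue by inverting, multiplying and diagonalizing full $2\times2$ interface matrices.

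The simplest analyses that we know of separate transverse electric (TE) and transverse magnetic (TM) waves instead, see \cite{PRL} and in particular Dolean, Gander, Lanteri, Lee and Peng \cite{DGLLP}. A concise recent account without overlap and conductivity is in \cite[Section 2.4]{STS}. One constructs the field of each polarization in each subdomain, computes its tangential traces, and evaluates the transmission operators on them. Dolean, Tonnoir and Tournier \cite{DTT} use this approach to reduce Schwarz methods in waveguides to scalar ones, mode by mode; a reduction in two dimensions is in \cite{BDKP}. For variable coefficients, convergence criteria in terms of impedance-to-impedance maps are given in \cite{CGSY}.

We take a shorter route, and differentiate the transmitted data along the interface. By the divergence constraints and the normal components of the two curl equations, the result is a pair of Robin data for the normal components $E_1$ and $H_1$ of the fields. One division then gives the reflection matrix of a half space, already in diagonal form, and each convergence factor follows in a few lines. No eigenvalue problem is solved, and no polarized field or trace of such a field is computed. Overlap and conductivity need no separate treatment.

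The idea of writing an impedance condition in terms of the normal components and their normal derivatives is classical in scattering theory, see Senior \cite{Senior} and, for conditions of higher order, Senior and Volakis \cite{SV}. It is also well known that $E_1$ and $H_1$ carry the TM and TE waves, so our two scalar problems correspond to the two polarizations of \cite{DGLLP,DTT}. What we add is the use of this identity to prove the theorems of \cite{DGG}. No result from the papers cited above is used in the proofs.

Section \ref{MaxwellSec} contains the identity and the reflection matrix. In Section \ref{THSec} we prove the three time harmonic theorems, and in Section \ref{TDSec} the time discretized one, where a printed bound has to be corrected. Our four theorems carry the same numbers as in the arXiv version of \cite{DGG}, to which all our references are made. Section \ref{ConclSec} collects our conclusions.

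\section{Maxwell's Equations}\label{MaxwellSec}

For constants $\varepsilon,\mu,\omega>0$ and $\sigma\ge0$, we study the system
\begin{equation}\label{maxwell}
 -i\omega\varepsilon\vec E+\curl\vec H-\sigma\vec E=\vec J,\qquad
 i\omega\mu\vec H+\curl\vec E=\vec 0 .
\end{equation}
Let $Z=\sqrt{\mu/\varepsilon}$ and $\tilde\omega=\omega\sqrt{\varepsilon\mu}$, and put
$$
 \vec e=\vec E/Z,\qquad a=i\tilde\omega,\qquad b=a+\sigma Z .
$$
Away from the sources, (\ref{maxwell}) becomes
\begin{equation}\label{hom}
 \curl\vec H=b\,\vec e,\qquad \curl\vec e=-a\,\vec H .
\end{equation}
Everything below in this section also holds for (\ref{hom}) with a real $a>0$ and $b=a+\sigma Z$. The characteristic variables in the $x$ direction, ordered as in \cite{DGG}, are
$$
 \vec w_-=\frac12\begin{pmatrix}H_3-e_2\\ H_2+e_3\end{pmatrix},\qquad
 \vec w_+=\frac12\begin{pmatrix}H_3+e_2\\ H_2-e_3\end{pmatrix}.
$$

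\begin{lemma}\label{key}
Every solution of (\ref{hom}) satisfies
\begin{equation}\label{identity}
 2\begin{bmatrix}\partial_y&-\partial_z\\-\partial_z&-\partial_y\end{bmatrix}\vec w_\mp
 =\begin{pmatrix}(b\pm\partial_x)\,e_1\\ (\partial_x\pm a)\,H_1\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Both fields are curls, hence divergence free. The two rows on the left are therefore
$$
\begin{array}{rcl}
 (\partial_yH_3-\partial_zH_2)\mp(\partial_ye_2+\partial_ze_3)&=&b\,e_1\pm\partial_xe_1,\\[0.5ex]
 -(\partial_yH_2+\partial_zH_3)\mp(\partial_ye_3-\partial_ze_2)&=&\partial_xH_1\pm a\,H_1,
\end{array}
$$
as claimed.
\end{proof}

We now take a Fourier transform in $(y,z)$, with dual variable $\vec k=(k_y,k_z)$, and keep the same letters for the transformed fields. Each component of a solution of (\ref{hom}) solves $\Delta u=ab\,u$, which becomes $\partial_x^2u=\lambda^2u$ with
$$
 \lambda=\sqrt{|\vec k|^2+ab},\qquad \re\lambda\ge0,\quad \im\lambda\ge0 .
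$$
For fixed $\vec k$, we call a solution of the transformed system (\ref{hom}) a \emph{left mode} if it is proportional to $e^{\lambda x}$, and a \emph{right mode} if it is proportional to $e^{-\lambda x}$.

The operator on the left of (\ref{identity}) has the symbol $2i|\vec k|Q$, where $Q=Q^T=Q^{-1}$ is the first of the two matrices
$$
 Q=\frac1{|\vec k|}\begin{bmatrix}k_y&-k_z\\-k_z&-k_y\end{bmatrix},\qquad
 M=|\vec k|^2\,Q\Diag(1,-1)\,Q
  =\begin{bmatrix}k_y^2-k_z^2&-2k_yk_z\\-2k_yk_z&k_z^2-k_y^2\end{bmatrix}.
$$
For $\vec k=\vec 0$ we take $Q=I$. Since $\lambda$, $a\ne0$ and $b\ne0$ all lie in the closed first quadrant, we can define
\begin{equation}\label{rab}
 r_a=\frac{\lambda-a}{\lambda+a}=\frac{|\vec k|^2+\lambda\sigma Z}{(\lambda+a)(\lambda+b)},\qquad
 r_b=\frac{\lambda-b}{\lambda+b}=\frac{|\vec k|^2-\lambda\sigma Z}{(\lambda+a)(\lambda+b)},
\end{equation}
and the \emph{reflection matrix}
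\begin{equation}\label{T}
 T=Q\Diag(r_b,-r_a)\,Q=\frac{M-\lambda\sigma Z\,I}{(\lambda+a)(\lambda+b)} .
\end{equation}

\begin{lemma}\label{reflection}
Left modes satisfy $\vec w_+=-T\vec w_-$, and right modes satisfy $\vec w_-=-T\vec w_+$. There is exactly one left mode with a prescribed value of $\vec w_-$ at a given $x$, and exactly one right mode with a prescribed value of $\vec w_+$.
\end{lemma}
\begin{proof}
For a left mode, (\ref{identity}) reads
\begin{equation}\label{leftmode}
 2i|\vec k|\,Q\vec w_-=\begin{pmatrix}(\lambda+b)e_1\\(\lambda+a)H_1\end{pmatrix},\qquad
 2i|\vec k|\,Q\vec w_+=\begin{pmatrix}-(\lambda-b)e_1\\(\lambda-a)H_1\end{pmatrix}.
\end{equation}
For a right mode the same holds with $\vec w_-$ and $\vec w_+$ exchanged and $H_1$ replaced by $-H_1$. Comparing rows gives both relations if $\vec k\ne\vec 0$. If $\vec k=\vec 0$, then (\ref{hom}) gives $e_1=H_1=0$, $be_2=-\partial_xH_3$ and $aH_2=\partial_xe_3$. Thus $2\vec w_\mp$ itself equals the right hand side of (\ref{identity}) with $(H_3/b,e_3/a)$ in place of $(e_1,H_1)$, and the same comparison applies.

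If $\vec w_-$ vanishes for a left mode, then so do $\vec w_+$, $e_1$ and $H_1$, which proves uniqueness. Existence follows by counting dimensions. The vector $\vec\kappa=(\lambda,ik_y,ik_z)$ satisfies $\vec\kappa\cdot\vec\kappa=ab$ for the bilinear dot product, so each $\vec p\in\C^3$ in the plane $\vec\kappa\cdot\vec p=0$ gives a left mode $\vec e=\vec p\,e^{\lambda x}$, $\vec H=-\vec\kappa\times\vec e/a$. For right modes, use $\vec w_+$ and $-\lambda$.
\end{proof}

\section{Time Harmonic Solutions}\label{THSec}

In this section $a=i\tilde\omega$, so that
$$
 \lambda=\sqrt{|\vec k|^2-\tilde\omega^2+i\tilde\omega\sigma Z}.
$$

\subsection{The Classical and the Optimized Algorithm}\label{AlgSec}

We decompose $\R^3$ into
$$
 \Omega_1=(-\infty,L)\times\R^2,\qquad \Omega_2=(0,\infty)\times\R^2,\qquad L\ge0 .
$$
Step $n\ge1$ of the Schwarz algorithm solves (\ref{maxwell}) in both subdomains, with the radiation condition at infinity and the transmission conditions
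\begin{equation}\label{schwarz}
\begin{array}{rcll}
 \vec w_-^{1,n}+{\cal S}_1\vec w_+^{1,n}&=&\vec w_-^{2,n-1}+{\cal S}_1\vec w_+^{2,n-1}&\quad\mbox{at }x=L,\\[0.5ex]
 \vec w_+^{2,n}+{\cal S}_2\vec w_-^{2,n}&=&\vec w_+^{1,n-1}+{\cal S}_2\vec w_-^{1,n-1}&\quad\mbox{at }x=0 .
\end{array}
\end{equation}
Here ${\cal S}_l$ is a tangential operator with a $2\times2$ Fourier symbol $S_l(\vec k)$, and the \emph{classical} algorithm is the case $S_1=S_2=0$.\footnote{This is the algorithm analyzed in the proofs of \cite{DGG}. Two displays there differ from it by misprints: one interchanges the half spaces, and the impedance operator ${\cal B}_{\vec n}$ needs the opposite sign of $\vec n\times\vec E$ in order to represent the incoming characteristic variables, as intended.} As in \cite{DGG}, the radiation condition is imposed frequency by frequency. The transformed fields are functions of $\vec k$, defined up to null sets, which are left modes to the left of the sources and right modes to the right of them. For $\sigma>0$ we have $\re\lambda>0$, and every $L^2$ solution has this property.

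When studying convergence we take $\vec J=\vec 0$, so that the iterates are the errors. For $n\ge1$ they are left modes in $\Omega_1$ and right modes in $\Omega_2$. By Lemma \ref{reflection} they are parametrized by their incoming traces
$$
 \vec g_1^n=\vec w_-^{1,n}(L),\qquad \vec g_2^n=\vec w_+^{2,n}(0),
$$
and for $n\ge2$ the conditions (\ref{schwarz}) become
\begin{equation}\label{rec}
\begin{array}{rcl}
 (I-S_1T)\,\vec g_1^n&=&e^{-\lambda L}(S_1-T)\,\vec g_2^{n-1},\\[0.5ex]
 (I-S_2T)\,\vec g_2^n&=&e^{-\lambda L}(S_2-T)\,\vec g_1^{n-1}.
\end{array}
\end{equation}
The \emph{convergence factor} at the frequency $\vec k$ is the square root of the spectral radius of the double step $\vec g_l^{n}\mapsto\vec g_l^{n+2}$.

\subsection{Convergence of the Classical Algorithm}

We first use (\ref{rec}) with $S_1=S_2=0$.

\begin{theorem}\label{classical}
For $L\ge0$ and $\sigma\ge0$, the classical algorithm has at every $\vec k$ the convergence factor
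\begin{equation}\label{rhocla}
 \rho_{cla}(\vec k)=\left|\frac{\lambda-i\tilde\omega}{\lambda+i\tilde\omega}\,e^{-\lambda L}\right| .
\end{equation}
If $\sigma>0$, then $\rho_{cla}(\vec k)<1$ for all $\vec k$, and the algorithm converges in $(L^2(\Omega_1))^6\times(L^2(\Omega_2))^6$ from every initial guess for which the first iterate is defined in this space.
\end{theorem}
\begin{proof}
The double step is $e^{-2\lambda L}T^2$. Since $\re\lambda\ge0$, the numerators in (\ref{rab}) show that $|r_b|\le|r_a|$. By (\ref{T}), the spectral radius and the Euclidean norm of $T$ are thus both equal to $|r_a|$, which proves (\ref{rhocla}). If $\sigma>0$, then $\im\lambda^2>0$. Hence $\lambda$ lies in the open first quadrant, it is closer to $i\tilde\omega$ than to $-i\tilde\omega$, and $\rho_{cla}<1$.

To pass to $L^2$, note that $\re\lambda\asymp1+|\vec k|$, because $\re\lambda$ is continuous, positive and asymptotic to $|\vec k|$. Here $\asymp$ denotes two-sided bounds with constants depending only on $a$ and $b$. A left mode satisfies $|\vec w_+|\le|\vec w_-|$, and $|e_1|,|H_1|\le2|\vec k||\vec w_-|/\re\lambda$ by (\ref{leftmode}), so that $|(\vec e,\vec H)|\asymp|\vec w_-|$. In the same way $|(\vec e,\vec H)|\asymp|\vec w_+|$ for a right mode. Integration in $x$ and Plancherel's theorem give
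\begin{equation}\label{norm}
 \|(\vec e^{l,n},\vec H^{l,n})\|_{L^2(\Omega_l)}^2\asymp\int_{\R^2}\frac{|\vec g_l^n(\vec k)|^2}{1+|\vec k|}\,d\vec k,\qquad n\ge1 .
\end{equation}
These integrals are finite for $n=1$, and (\ref{rec}) yields
$$
 |\vec g_1^n|^2+|\vec g_2^n|^2\le\rho_{cla}^{2(n-1)}\left(|\vec g_1^1|^2+|\vec g_2^1|^2\right).
$$
All iterates therefore exist in $L^2$, and they tend to zero by dominated convergence.
\end{proof}

\begin{remark}
The condition on the first iterate is implicit in \cite{DGG}, where the initial guess is any element of $L^2$. Such a field need not have traces, and without traces the first step of (\ref{schwarz}) has no meaning. By (\ref{norm}), the first iterate exists in $L^2$ precisely when the two traces taken from the initial guess belong to $H^{-1/2}(\R^2)^2$. This is the case, for example, if the initial fields and their curls are in $L^2$.
\end{remark}

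\begin{remark}
Lemma \ref{key} also explains why (\ref{rhocla}) is the factor of a scalar method. Apply (\ref{identity}) to the classical transmission conditions, without any Fourier transform. For $n\ge2$, the errors in $H_1$ and $E_1$ are then seen to be the iterates of two uncoupled Schwarz methods for $\Delta u=ab\,u$, with the Robin operators $\partial_{\vec n}+a$ and $\partial_{\vec n}+b$, respectively. For $\sigma=0$ both use the transmission condition of Despr\'es \cite{Despres}.
\end{remark}

\subsection{Transparent Boundary Conditions}

The right hand sides of (\ref{rec}) vanish for $S_l=T$. The second expression for $T$ in (\ref{T}) is exactly the transparent symbol of \cite{DGG}, which was obtained there following \cite{HL}.

\begin{theorem}\label{transparent}
Let $\sigma\ge0$, let ${\cal S}$ have the symbol $T$, and let $\vec J$ be compactly supported in $\Omega_l$, where $l=1$ or $2$. Consider (\ref{maxwell}) in $\Omega_l$, with the radiation condition of Subsection \ref{AlgSec} and the boundary condition
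$$
 (\vec w_-+{\cal S}\vec w_+)|_{x=L}=\vec 0\quad\mbox{if }l=1,\qquad
 (\vec w_++{\cal S}\vec w_-)|_{x=0}=\vec 0\quad\mbox{if }l=2 .
$$
The unique solution of this problem is the restriction to $\Omega_l$ of the radiating solution in $\R^3$.
\end{theorem}
\begin{proof}
Let $l=2$. Near $x=0$ the solution in $\R^3$ is a left mode, so it satisfies the boundary condition by Lemma \ref{reflection}. The difference of two solutions in $\Omega_2$ is a right mode, for which the boundary condition reads $(I-T^2)\vec w_+(0)=\vec 0$. The eigenvalues of $I-T^2$ are $4a\lambda/(\lambda+a)^2$ and $4b\lambda/(\lambda+b)^2$. They are non-zero for almost every $\vec k$, so the difference vanishes. For $l=1$, exchange left and right.
\end{proof}

\subsection{Convergence of the Optimized Algorithms}

The optimized methods of \cite{DGG} use scalar multiples of $M$ or $M^{-1}$ as symbols. For $\sigma=0$ these are scalar multiples of $T$, and the double step is multiplication by a number.

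\begin{theorem}\label{optimized}
Let $\sigma=0$ and $L\ge0$. For complex valued functions $\gamma_l$ and $\delta_l$ of $\vec k$, $l=1,2$, put
$$
 G_l=\frac{1-\gamma_l(\lambda+i\tilde\omega)^2}{1-\gamma_l(\lambda-i\tilde\omega)^2},\qquad
 D_l=\frac{\delta_l-(\lambda-i\tilde\omega)^2}{\delta_l-(\lambda+i\tilde\omega)^2}.
$$
At every $\vec k$ where the symbols and quotients in question are defined, algorithm (\ref{schwarz}) has the following convergence factor.
\begin{enumerate}
\item If $S_1=\gamma_1M$ and $S_2=\gamma_2M$, then
$$
 \rho=\left|\frac{(\lambda-i\tilde\omega)^2}{(\lambda+i\tilde\omega)^2}\,G_1G_2\,e^{-2\lambda L}\right|^{1/2}.
$$
\item If $S_1=\delta_1M^{-1}$ and $S_2=\delta_2M^{-1}$, then
$$
 \rho=\left|\frac{(\lambda+i\tilde\omega)^2}{(\lambda-i\tilde\omega)^2}\,D_1D_2\,e^{-2\lambda L}\right|^{1/2}.
$$
\item If $S_1=\gamma_1M$ and $S_2=\delta_2M^{-1}$, then
$$
 \rho=\left|G_1D_2\,e^{-2\lambda L}\right|^{1/2}.
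$$
\end{enumerate}
\end{theorem}
\begin{proof}
Since $b=a$, (\ref{T}) gives $T^2=r_a^2I$ and $M=(\lambda+a)^2T$, and thus $M^{-1}=(\lambda-a)^{-2}T$ for $\vec k\ne\vec 0$. Hence $S_l=t_lT$, with $t_l=\gamma_l(\lambda+a)^2$ or $t_l=\delta_l(\lambda-a)^{-2}$. Two steps of (\ref{rec}) give
$$
 \vec g_l^{n+2}=r_a^2\,\frac{1-t_1}{1-t_1r_a^2}\,\frac{1-t_2}{1-t_2r_a^2}\,e^{-2\lambda L}\,\vec g_l^{n}.
$$
The quotient $(1-t_l)/(1-t_lr_a^2)$ equals $G_l$ for the first choice of $t_l$, and $r_a^{-2}D_l$ for the second. This gives the three formulas.
\end{proof}

\begin{remark}
The denominator of $G_l$ or $D_l$ vanishes exactly when $I-S_lT=0$ for the corresponding symbol. The subdomain problem is then singular, so the theorem covers every frequency at which the algorithm is defined.
\end{remark}

\section{The Time Discretized Case}\label{TDSec}

The implicit time stepping scheme of \cite{DGG} leads at each step to a system whose homogeneous part is that of (\ref{maxwell}), with $\sqrt\eta=2/\Delta t$ in place of $i\omega$. The errors therefore solve (\ref{hom}) with
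$$
 a=\sqrt{\eta\varepsilon\mu}>0,\qquad b=a+\sigma Z .
$$
Theorems \ref{transparent} and \ref{optimized} and their proofs remain valid with this $a$ in place of $i\tilde\omega$. The classical algorithm now converges for $\sigma=0$ as well.

\begin{theorem}\label{discrete}
For $\sigma\ge0$ and $L\ge0$, the classical algorithm for the time discretized equations converges in $(L^2(\Omega_1))^6\times(L^2(\Omega_2))^6$ from every initial guess for which the first iterate is defined in this space. Its convergence factor is less than $1$ at every $\vec k$, and
\begin{equation}\label{bound}
 \rho_{cla}(\vec k)=\frac{\lambda-a}{\lambda+a}\,e^{-\lambda L}\le
 R:=\frac{\sqrt{aL+2}-\sqrt{aL}}{\sqrt{aL+2}+\sqrt{aL}}\;e^{-\sqrt{aL(aL+2)}} .
\end{equation}
We have $R<1$ if $L>0$, and $R=\sup_{\vec k}\rho_{cla}(\vec k)$ if $\sigma=0$.
\end{theorem}
\begin{proof}
Here $\lambda\ge a$ is real, so $0\le r_a<1$, and the proof of Theorem \ref{classical} gives the factor and the convergence in $L^2$. For $\lambda>a$, the logarithmic derivative of the factor with respect to $\lambda$ is $2a/(\lambda^2-a^2)-L$. If $L>0$, the maximum over $\lambda\ge a$ is thus attained at $\lambda^2=a^2+2a/L$, and its value is $R$. If $L=0$, the supremum is $1=R$. Finally, for $\sigma=0$ every $\lambda\ge a$ occurs.
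\end{proof}

\begin{remark}
The bound (\ref{bound}) corrects the one printed in \cite[Theorem 4.1]{DGG}. For $\varepsilon\mu=1$, that bound has $\eta$ where (\ref{bound}) has $a=\sqrt\eta$, and it is stated to be less than $1$ also for $L=0$. The expansion $R=1-2^{3/2}\sqrt{aL}+O(L)$ agrees with the asymptotic convergence factor tabulated in \cite{DGG}.
\end{remark}

\section{Conclusions}\label{ConclSec}

For constant coefficients and two half spaces, the convergence theorems of \cite{DGG} all follow from the identity (\ref{identity}). It produces the reflection matrix $T$ in diagonal form. The classical algorithm iterates $-e^{-\lambda L}T$, the transparent operator has the symbol $T$, and for $\sigma=0$ the optimized symbols are scalar multiples of $T$. We have not revisited the choice of the free parameters in these symbols. It leads to scalar min-max problems, which are studied in \cite{DGG} and, for positive conductivity, in \cite{EDGL}.

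\begin{thebibliography}{10}

\bibitem{AG}
A.~Alonso-Rodriguez and L.~Gerardo-Giorda.
\newblock New nonoverlapping domain decomposition methods for the harmonic Maxwell system.
\newblock {\em SIAM J. Sci. Comput.}, 28(1):102--122, 2006.

\bibitem{BDKP}
N.~Bootland, V.~Dolean, A.~Kyriakis, and J.~Pestana.
\newblock Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices.
\newblock arXiv:2006.08801, 2020.

\bibitem{CGSY}
L.~Cen, S.~Gong, E.~A. Spence, and Y.~Yu.
\newblock Convergence of parallel overlapping domain decomposition methods with impedance boundary conditions for time-harmonic Maxwell equations in heterogeneous media.
\newblock arXiv:2606.04982, 2026.

\bibitem{Despres}
B.~Despr\'es.
\newblock D\'ecomposition de domaine et probl\`eme de Helmholtz.
\newblock {\em C. R. Acad. Sci. Paris S\'er. I Math.}, 311(6):313--316, 1990.

\bibitem{DJR}
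B.~Despr\'es, P.~Joly, and J.~E. Roberts.
\newblock A domain decomposition method for the harmonic Maxwell equations.
\newblock In {\em Iterative Methods in Linear Algebra (Brussels, 1991)}, pages 475--484. North-Holland, Amsterdam, 1992.

\bibitem{DGG}
V.~Dolean, M.~J. Gander, and L.~Gerardo-Giorda.
\newblock Optimized Schwarz methods for Maxwell's equations.
\newblock {\em SIAM J. Sci. Comput.}, 31(3):2193--2213, 2009. arXiv:math/0610531.

\bibitem{DGLLP}
V.~Dolean, M.~J. Gander, S.~Lanteri, J.-F. Lee, and Z.~Peng.
\newblock Effective transmission conditions for domain decomposition methods applied to the time-harmonic curl-curl Maxwell's equations.
\newblock {\em J. Comput. Phys.}, 280:232--247, 2015.

\bibitem{DTT}
V.~Dolean, A.~Tonnoir, and P.-H. Tournier.
\newblock Modal analysis of a domain decomposition method for Maxwell's equations in a waveguide.
\newblock arXiv:2502.15548, 2025.

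\bibitem{EDGL}
M.~El~Bouajaji, V.~Dolean, M.~J. Gander, and S.~Lanteri.
\newblock Optimized Schwarz methods for the time-harmonic Maxwell equations with damping.
\newblock {\em SIAM J. Sci. Comput.}, 34(4):A2048--A2071, 2012.

\bibitem{Gander}
M.~J. Gander.
\newblock Optimized Schwarz methods.
\newblock {\em SIAM J. Numer. Anal.}, 44(2):699--731, 2006.

\bibitem{GMN}
M.~J. Gander, F.~Magoul\`es, and F.~Nataf.
\newblock Optimized Schwarz methods without overlap for the Helmholtz equation.
\newblock {\em SIAM J. Sci. Comput.}, 24(1):38--60, 2002.

\bibitem{HL}
T.~Hagstrom and S.~Lau.
\newblock Radiation boundary conditions for Maxwell's equations: a review of accurate time-domain formulations.
\newblock {\em J. Comput. Math.}, 25(3):305--336, 2007.

\bibitem{Lions}
P.-L. Lions.
\newblock On the Schwarz alternating method. III: a variant for nonoverlapping subdomains.
\newblock In {\em Third International Symposium on Domain Decomposition Methods for Partial Differential Equations}. SIAM, Philadelphia, 1990.

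\bibitem{PRL}
Z.~Peng, V.~Rawat, and J.-F. Lee.
\newblock One way domain decomposition method with second order transmission conditions for solving electromagnetic wave problems.
\newblock {\em J. Comput. Phys.}, 229:1181--1197, 2010.

\bibitem{Senior}
T.~B.~A. Senior.
\newblock Impedance boundary conditions for imperfectly conducting surfaces.
\newblock {\em Appl. Sci. Res. B}, 8:418--436, 1960.

\bibitem{SV}
T.~B.~A. Senior and J.~L. Volakis.
\newblock Derivation and application of a class of generalized boundary conditions.
\newblock {\em IEEE Trans. Antennas Propag.}, 37(12):1566--1572, 1989.

\bibitem{STS}
F.~\c{S}{\i}k, F.~L. Teixeira, and B.~Shanker.
\newblock Two-channel transmission conditions for fast and robust domain decomposition in finite-element Maxwell solvers.
\newblock arXiv:2612.03380, 2026.

\end{thebibliography}

\end{document}
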